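\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\rE}{{\rm E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dn}{\downarrow}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }
\begin{document}

\begin{center}
{\bf\Large The Exact Normal-Theory Law of the \emph{F}-matrix Eigenvalues Does Not Characterize Normality When Both Sample Sizes Exceed Two}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

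\begin{quotation}
\noindent{\it Abstract.}
The law of the ratio of two sample variances, and that of the eigenvalues of the centralized $F$-matrix, are known exactly for normal populations. We ask whether these laws force normality at fixed sample sizes $n$ and $N$. For all $n,N\ge3$ and every sufficiently large $\alpha$, we construct two symmetric populations, real or complex, with equal variances and power tails of index $\alpha$, whose variance ratio has exactly Fisher's $F$ law. The two populations are identical when $n=N$. Adjoining independent normal coordinates gives, in every dimension $p<N$, non-normal populations for which the eigenvalues of the $F$-matrix have exactly their normal-theory joint law, although neither sample covariance matrix is Wishart. In the other direction, if both samples come from one real univariate population and one of them has size two, the $F$ law does force normality, with no regularity assumption. Thus, for two samples of the same size $n$ from one real population, the $F$ law characterizes normality if and only if $n=2$.
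\end{quotation}

\section{Introduction}

Let ${\bf X}_1,\ldots,{\bf X}_n$ and ${\bf Y}_1,\ldots,{\bf Y}_N$ be two independent random samples of $p$-dimensional vectors, real or complex, with sample means $\bar{\bf X}$ and $\bar{\bf Y}$. The centralized sample covariance matrices are
\begin{equation}
{\bf S}_x=\frac1{n-1}\sum_{i=1}^n({\bf X}_i-\bar{\bf X})({\bf X}_i-\bar{\bf X})^*,\qquad
{\bf S}_y=\frac1{N-1}\sum_{i=1}^N({\bf Y}_i-\bar{\bf Y})({\bf Y}_i-\bar{\bf Y})^*,
\end{equation}
and for $N>p$ the $F$-matrix is ${\bf F}={\bf S}_x{\bf S}_y^{-1}$. Suppose that both populations are normal with the same positive definite covariance matrix. Then ${\bf S}_x$ and ${\bf S}_y$ are scaled Wishart matrices with $n-1$ and $N-1$ degrees of freedom, and the joint law of the eigenvalues of ${\bf F}$ is free of unknown parameters. We call it the \emph{normal-theory law}. For real data and $p=1$ it is Fisher's law $F_{n-1,N-1}$.

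Part of this theory persists for non-normal data in large dimension. Bai and Silverstein (2004) and Zheng (2012) proved central limit theorems for linear spectral statistics of non-centralized covariance matrices and $F$-matrices. Starting from the exact normal theory, Zheng and Bai (2013) showed that these theorems carry over to ${\bf S}_x$ and ${\bf F}$ once the sample sizes are replaced by the degrees of freedom; see also Zheng, Bai and Yao (2015). These are limit statements. Here we ask whether the exact law from which they start belongs to normal populations alone. Since the variance ratio is notoriously sensitive to non-normality (Box (1953)), one might expect that it does.

The one-sample form of the question is due to Kagan, Linnik and Rao (1973, p.~466): does a $\chi^2_{n-1}$ law for the standardized sample variance force normality? Ruben (1974) proved that it does if $n=2$ or if the population is symmetric. Ruben (1975) and Bondesson (1977) obtained normality from two different sample sizes, and Golikova and Kruglov (2015) from infinite divisibility. Ejsmont and Lehner (2017) review the problem and solve its free analogue. As for ratios, it has been known since Mauldon (1956), Laha (1958) and Kotlarski (1962) that the law of a quotient of two independent variables does not determine their laws. In those examples, however, the numerator and denominator may have any laws. Here each must be the sample variance of independent and identically distributed observations. This is a severe restriction, and we know of no earlier answer under it.

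We shall prove that for all $n,N\ge3$ the normal-theory law is attained exactly by symmetric populations with equal variances and power tails, and by a single such population when $n=N$. In dimension $p$ the examples have one non-normal coordinate, up to a linear transformation. They lie in the symmetric class, where by Ruben's theorem a real sample variance can be $\chi^2$ only under normality. The $F$ law results instead from an exact cancellation between numerator and denominator. We also prove that the bound $3$ is sharp for a common real univariate population.

The populations are normal scale mixtures with \emph{signed} weights. A sample variance is then a $\chi^2$ variable times a factor with a signed law. An unwanted part of this law above $1$ can be removed by changing the weights. Below $1$ this fails, because each correction reaches $n/(n-1)$ times further towards variance zero. We therefore leave that part in place, and cancel it by its reciprocal in the other sample, as in a Wiener--Hopf factorization. The reciprocal is close to a positive renewal measure. It produces the power tail and, because $n/(n-1)<2$, it dominates all signed remainders.

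Section 2 contains the three theorems and the proofs of the last two. The construction is carried out in Section 3, with the help of five lemmas collected in Section 4.

\section{Main Results}

Put $d=1$ for real data and $d=2$ for complex data, and identify $\mathbb C$ with $\R^2$. When $p=1$ we write $S_x$ and $S_y$ for the sample variances. A prime will mark objects attached to the second sample, and will never denote a derivative.

\begin{thm}\label{thm1}
Assume that

(a) $n\ge3$, $N\ge3$ and $d\in\{1,2\}$;

(b) $\alpha\ge\alpha_0$, where $\alpha_0=\alpha_0(n,N)$ is a sufficiently large constant.

\noindent Then there are continuous probability densities $f$ and $f'$ on $\R^d$, depending on $|x|$ only, with the following properties.

(i) $\int|x|^2f=\int|x|^2f'=1$, and both densities lie between two positive multiples of $(1+|x|)^{-\alpha-d}$.

(ii) For independent samples of sizes $n$ and $N$ from $f$ and $f'$, the ratio $S_x/S_y$ has exactly the law $F_{d(n-1),\,d(N-1)}$.

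(iii) If $n=N$, then $f=f'$.
\end{thm}

This theorem is proved in Section \ref{sec3}. The same pair of densities serves for the $F$-matrix in every dimension.

\begin{thm}\label{thm2}
Let $n,N\ge3$, let $f,f'$ be as in Theorem \ref{thm1}, and let $1\le p<N$. Assume that the two populations are those of
$$
{\bf m}+{\bf T}_p^{1/2}(X,Z_2,\ldots,Z_p)^{\sf T}\quad\mbox{and}\quad
{\bf m}'+{\bf T}_p^{1/2}(Y,Z_2,\ldots,Z_p)^{\sf T}.
$$
Here ${\bf m},{\bf m}'$ are arbitrary, ${\bf T}_p$ is positive definite, $X\sim f$, $Y\sim f'$, and the $Z_k$ are standard real or complex normal variables, independent of each other and of $X,Y$.

Then the eigenvalues of ${\bf F}$ have exactly the normal-theory joint law. In particular, every linear spectral statistic of ${\bf F}$ has its normal-theory law. Both populations have covariance matrix ${\bf T}_p$, and neither ${\bf S}_x$ nor ${\bf S}_y$ is a Wishart matrix.
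\end{thm}

\proof The eigenvalues do not depend on ${\bf m}$, ${\bf m}'$ or ${\bf T}_p$, so take ${\bf m}={\bf m}'=0$ and ${\bf T}_p={\bf I}$. Then $(n-1){\bf S}_x$ is the Gram matrix of the $p$ centered rows of the data matrix. These are independent vectors in the hyperplane orthogonal to $(1,\ldots,1)$, and all but the first are standard normal there. Let $Q$ be the squared length of the first. Condition on that row and rotate it to a fixed direction, which does not change the law of the other rows. With ${\bf D}(q)={\rm diag}(\sqrt q,1,\ldots,1)$ we obtain
$$
(n-1){\bf S}_x={\bf D}(Q){\bf B}{\bf D}(Q),\qquad (N-1){\bf S}_y={\bf D}(Q'){\bf B}'{\bf D}(Q'),
$$
where $Q,Q',{\bf B},{\bf B}'$ are independent and the laws of ${\bf B},{\bf B}'$ do not involve $f,f'$. Hence ${\bf F}$ is similar to
$$
\frac{N-1}{n-1}\,{\bf D}(Q/Q')\,{\bf B}\,{\bf D}(Q/Q')\,({\bf B}')^{-1}.
$$
By Theorem \ref{thm1}, $Q/Q'$ has the same law as for normal data. Finally, for any ${\bf T}_p$ the traces of ${\bf S}_x$ and ${\bf S}_y$ have infinite moments of order $\alpha/2$, so these matrices are not Wishart. \eprf

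A sample of size two behaves differently.

\begin{thm}\label{thm3}
Assume that both samples are drawn from the same real univariate population, and that $\min(n,N)=2$. If $S_x/S_y$ is almost surely defined and has the law $F_{n-1,N-1}$, then the population is normal.
\end{thm}

\proof We use the following form of Beurling's uncertainty principle, due to Gao (2016) and extending Hedenmalm (2012). Let $g\in L^1(\R)\cap L^2(\R)$ and $\psi(t)=\int e^{itx}g(x)dx$. If
\begin{equation}\label{gao}
\iint|g(x)\psi(t)|e^{\varrho|xt|}\,dx\,dt=O\big((1-\varrho)^{-m}\big)\quad\mbox{as }\varrho\uparrow1
\end{equation}
for some $m$, then $g$ is a polynomial times a Gaussian function.

Step 1. Taking reciprocals if necessary, assume $n=2$. Let $\varphi$ be the characteristic function of the population. Put $Z=(X_1-X_2)/\sqrt2$ and $R=\sqrt{(N-1)S_y}$. The characteristic function of $Z$ is $\psi(t)=|\varphi(t/\sqrt2)|^2\ge0$. Since $Z$ is symmetric, the hypothesis says that $Z/R$ has its normal-theory law. Thus $\rE\psi(t/R)=\rE\exp(-t^2/2\chi^2_{N-1})$. Multiply by $t^k$ and integrate. By Tonelli's theorem, for $k=0,1,\ldots$,
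\begin{equation}\label{mom}
\rE R^{k+1}\int_0^\infty t^k\psi(t)dt=\rE\chi_{N-1}^{k+1}\int_0^\infty t^ke^{-t^2/2}dt
=\frac{2^k\,\Gamma(\frac{k+1}2)\Gamma(\frac{k+N}2)}{\Gamma(\frac{N-1}2)}.
\end{equation}
Both factors on the left are positive, hence both are finite. In particular $Z$ has a bounded density $g$. By the duplication formula, the right side is at most $Ck!(k+1)^{N/2-1}$. Since $R\ge|Y_1-Y_2|/\sqrt2$, we have $\rE|Z|^k\le\rE R^k\le\rE R^{k+1}/\rE R$. Expanding the exponential now gives (\ref{gao}) with $m=N$. So $g$ is a polynomial times a Gaussian function.

Step 2. The variable $Z$ has sub-Gaussian tails, and by the symmetrization inequality so has $X_1$. Hence $\varphi$ is entire of order at most $2$. It has finitely many zeros, because $\varphi(t)\varphi(-t)=\psi(\sqrt2t)$. Hadamard's theorem gives $\varphi(t)=P(t)e^{c_1t-c_2t^2/2}$ with a polynomial $P$. As $\psi$ is nonnegative and integrable, $c_2$ is real and positive. Rescale so that $c_2=1$.

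On the hyperplane $\sum t_i=0$, the residual vector $(Y_i-\bar Y)_i$ has characteristic function $e^{-|t|^2/2}\prod P(t_i)$. Its density there is therefore a polynomial times the standard normal density. Averaging over spheres shows that $\rE R^{k+1}/\rE\chi_{N-1}^{k+1}$ is a polynomial in $k$. Likewise $\int_0^\infty t^k\psi\,dt\big/\int_0^\infty t^ke^{-t^2/2}dt$ is a polynomial in $k$, of degree $\deg P$. By (\ref{mom}) the product of these two polynomials is $1$. Hence $P$ is constant. \eprf

\begin{cor}
For two independent samples of the same size $n\ge2$ from one real univariate population, the law $F_{n-1,n-1}$ of the variance ratio characterizes normality if and only if $n=2$.
\end{cor}

\begin{rem}\rm
For unequal sizes $n,N\ge3$ we use two populations with the same variance, and we do not know whether a single population can serve. The constant $\alpha_0$ is not made explicit. Theorem \ref{thm2} does not treat $p\ge2$ independent coordinates that are all non-normal. Nor do our results decide the one-sample problem of Kagan, Linnik and Rao.
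\end{rem}

\section{The Proof of Theorem \ref{thm1}}\label{sec3}

Put $n'=N$. Every definition and estimate below has a twin, obtained by exchanging primed and unprimed symbols. Let
$$
\theta=\frac{n-1}n\ge\frac23,\qquad a=\frac{d(n-1)}2\ge1.
$$
The following numbers are common to the two samples:
$$
K=n+N,\qquad r=K-1,\qquad h=10^{-5},\qquad s=\alpha/2,\qquad \lambda=sh.
$$
The letter $C$ denotes positive constants that depend only on $n,N,d$ and on fixed auxiliary functions. They never depend on $s$, which is taken large.

\step{Step 1. Signed scale mixtures.}
Let $\gamma_v(x)=(2\pi v)^{-d/2}e^{-|x|^2/2v}$. Let $\cE=\{t\in(\R^d)^n:\sum t_i=0\}$, a space of dimension $2a$, and let $\Pi$ be the orthogonal projection onto $\cE$. Then $Q=\sum|x_i-\bar x|^2=|\Pi(x_1,\ldots,x_n)|^2$. Let $(e_1,\ldots,e_n)$ be uniform on the unit sphere of $\cE$.

Suppose that the $x_i$ are independent with densities $\gamma_{1+\xi_i}$, and let $\Sigma$ be their joint covariance matrix. The matrices $\Sigma^{1/2}\Pi\Sigma^{1/2}$ and $\Pi\Sigma\Pi$ have the same eigenvalues. Hence
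\begin{equation}\label{mix}
Q\stackrel{D}{=}\chi^2_{2a}\cdot\Big(1+\sum_{i=1}^n\xi_i|e_i|^2\Big),
\end{equation}
with independent factors.

A \emph{generalized function} will mean a real Schwartz distribution on $\R$ with compact support. We write $\hat V(\tau)=\langle V,e^{i\tau w}\rangle$, and $\delta$ for the unit mass at $0$. For generalized functions $\mu_i$, define $\cW(\mu_1,\ldots,\mu_n)$ by
$$
\langle\cW(\mu_1,\ldots,\mu_n),\phi\rangle=\rE\Big\langle\mu_1\otimes\cdots\otimes\mu_n,\ \phi\Big(\sum\xi_i|e_i|^2\Big)\Big\rangle.
$$
This map is symmetric and multilinear. If $\mu$ is supported in $(-1,\infty)$, put $f_\mu(x)=\langle\mu,\gamma_{1+\xi}(x)\rangle$. The map $\xi\mapsto\gamma_{1+\xi}$ is smooth with values in $L^1((1+|x|^2)dx)$. So (\ref{mix}) gives, for $0\le\Re z\le1$,
\begin{equation}\label{mellin}
\int Q^z\prod_{i=1}^nf_{\mu_i}(x_i)\,dx_i=\rE(\chi_{2a}^2)^z\cdot\big\langle\cW(\mu_1,\ldots,\mu_n),(1+w)^z\big\rangle.
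\end{equation}
Lemma \ref{lem1} provides a linear map $J$ such that $\cW(JV,\delta,\ldots,\delta)=V$.

On $w>-1$ we also use the coordinate $y=\log(1+w)$. A function $g(y)$ is identified with the measure $g(y)dy$. Convolutions, $C^k$ norms and the reflection $g^\vee(y)=g(-y)$ refer to $y$, whereas $\hat V$ always refers to $w$. We write
$$
g^\dn(y)=e^{-sy}g(y),\qquad v(y)=1+\frac{e^y-1}\theta,\qquad \kappa(y)=\frac{|x|^2}{2v(y)}.
$$
Note that $(g_1*g_2)^\dn=g_1^\dn*g_2^\dn$.

\step{Step 2. The spaces.}
Suppose that $\hat V(|t|^2)=\int_\cE e^{i\langle t,\omega\rangle}\rho_V(d\omega)$ for all $t\in\cE$, where $\rho_V$ is a finite complex measure. This measure is then unique and orthogonally invariant. For integers $j\ge0$ set
$$
\|V\|_j=\int_\cE(1+e^{-jh}|\omega|^2)^{K-a}\,|\rho_V|(d\omega).
$$
If there is no such measure, set $\|V\|_j=\infty$. These norms decrease in $j$, and $\sup|\hat V|\le\|V\|_j\le\|V\|_0\le e^{Kjh}\|V\|_j$. Let $\cB_j$ be the Banach space of generalized functions with $\|V\|_j<\infty$ that are supported in $-101h\le y\le jh$. Let $\cX$ be the Banach space of sequences $L=(L_j)_{j\ge101}$, $L_j\in\cB_j$, with
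$$
\|L\|_\cX=\sup_je^{\lambda j}\|L_j\|_j<\infty.
$$
Up to normalization, the density will be
\begin{equation}\label{deff}
f=\gamma_1+\frac1n\sum_{j\ge101}f_{JL_j}.
\end{equation}

We fix the following auxiliary $C^\infty$ functions of $y$.
\begin{itemize}
\item A nonincreasing $\vartheta$, equal to $1$ on $(-\infty,-h]$ and to $0$ on $[0,\infty)$. Put $\pi_{101}(y)=\vartheta(y-101h)$, and $\pi_j(y)=\vartheta(y-jh)-\vartheta(y-(j-1)h)$ for $j>101$. These form a partition of unity, and for $j>101$ the support of $\pi_j$ lies in $[(j-2)h,jh]$. We write $[g]=(\pi_jg)_{j\ge101}$.
\item A real cutoff $\chi$, supported in $[-154h,-100h]$ and equal to $1$ on $[-153h,-101h]$.
\item Probability densities $b_-,b,b_+$, supported in three disjoint closed subintervals of $[100h,101h]$, in this order from left to right.
\end{itemize}
If $n=N$, put $b'=b$. Otherwise put $b'=(1-\beta)b_-+\beta b_+$, where $\beta\in[0,1]$ will be chosen in Step 7. All estimates are uniform in $\beta$.

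\step{Step 3. The equation.}
When (\ref{deff}) is inserted in (\ref{mellin}), the terms of degree at least two in $L$ can be grouped as
$$
\cN_j(L)=\sum_{m=2}^n\binom nm n^{-m}\sum\cW(JL_{j_1},\ldots,JL_{j_m},\delta,\ldots,\delta).
$$
The inner sum runs over the finitely many $(j_1,\ldots,j_m)$ whose two largest entries $j_{(1)}\ge j_{(2)}$ satisfy $j_{(1)}+\lceil j_{(2)}/2\rceil=j$. By Lemma \ref{lem1}(iii), $\cN_j(L)$ is supported in $-152h\le y\le jh$. Hence $(1-\chi)\cN_j(L)$ has the support required in $\cB_j$. The remaining part is used to define
\begin{equation}\label{defG}
M=\sum_j\chi\,\cN_j(L),\qquad c=1+\int e^{sy}M^\vee(y)\,dy,\qquad g=cb-e^{sy}M^\vee,\qquad G=g^\dn.
\end{equation}
We shall see that $M$ is a $C^r$ function. Thus $g$ is supported in $[100h,152h]$, $\int g=1$, and $G=cb^\dn-M^\vee$.

Put $U_g=\sum_{m\ge0}g^{*m}$, where $g^{*0}=\delta$, and put $\tilde g(y)=e^{2sy}g(-y)$, so that $\tilde g^\dn=G^\vee$. Define
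\begin{equation}\label{defH}
H=(g'*g'*U_{g'})^\dn-(\tilde g*g'*U_{g'})^\dn.
\end{equation}
Then
\begin{equation}\label{target}
\delta+G'-G^\vee+H=(\delta-G^\vee)*\sum_{m\ge0}(G')^{*m}.
\end{equation}
Define a sequence $\Phi(L,L')$ by
\begin{equation}\label{defPhi}
\Phi_j(L,L')=-(1-\chi)\cN_j(L)-{\bf 1}_{\{j=152\}}(M')^\vee+\pi_j\big\{c'(b')^\dn-c\,(b^\dn)^\vee+H\big\}.
\end{equation}
We shall solve the system $L=\Phi(L,L')$, $L'=\Phi'(L',L)$. For a solution, each $L_j+\cN_j(L)$ is a function, and (\ref{defG}) and (\ref{defPhi}) give
\begin{equation}\label{solved}
\sum_j\{L_j+\cN_j(L)\}=G'-G^\vee+H.
\end{equation}

\step{Step 4. Contraction.}
Give $\cX\times\cX'$ the maximum norm, and consider its closed ball of radius $e^{4\lambda}$ about $0$. All Lipschitz constants refer to this ball.

In $\cN_j(L)$ the second largest index $i$ determines the largest one. The norms of each further factor sum to at most $Ce^{-97\lambda}\le1$. By Lemma \ref{lem1}(ii),
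$$
e^{\lambda j}\|\cN_j(L)\|_j\le C\|L\|_\cX^2\sum_{i\ge101}e^{-\lambda\lfloor i/2\rfloor}\le Ce^{-50\lambda}\|L\|^2_\cX.
$$
Since $\sum_j\|L_j\|_0\le Ce^{-101\lambda}\|L\|_\cX$, the same lemma gives
$$
\sum_j\|\cN_j(L)\|_0\le Ce^{-202\lambda}\|L\|_\cX^2.
$$
Both bounds were obtained term by term from multilinear estimates, so they also apply to differences. Together with Lemma \ref{lem3} they show the following.
\begin{itemize}
\item The map $L\mapsto((1-\chi)\cN_j(L))_j\in\cX$ has Lipschitz constant at most $Ce^{-46\lambda}$.
\item The maps $L\mapsto M$, in $C^r$, and $L\mapsto M^\vee$, in the norm $\|\cdot\|_0'$ of the other sample, have Lipschitz constants at most $Ce^{-198\lambda}$. By the twin statement, the second term of (\ref{defPhi}) has Lipschitz constant at most $Ce^{-46\lambda}$ in $\cX$.
\item The maps $L\mapsto c$ and $L\mapsto g\in C^r$ have Lipschitz constants at most $Cs^re^{-46\lambda}$, because $e^{sy}\le e^{152\lambda}$ on the support of $M^\vee$.
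\end{itemize}
At $L=0$ we have $M=0$, $c=1$ and $g=b$. So $g$ stays close to $b$, and Lemma \ref{lem4} applies.

A convolution of two compactly supported $C^r$ functions is $C^{2r}$. By Lemma \ref{lem4}, $g'*g'*U_{g'}$ is therefore bounded in $C^{2r}(\R)$, and is Lipschitz in $g'\in C^r$, with constants $C$. It vanishes for $y<200h$. The function $\tilde g*g'*U_{g'}$ vanishes for $y<-52h$. Its $C^{2r}$ norm and its Lipschitz constant in $(g,g')$ are at most $Cs^re^{-200\lambda}$.

Let $F\in C^{2r}(\R)$ vanish for $y<-52h$. Lemma \ref{lem2} gives
$$
e^{\lambda j}\|\pi_jF^\dn\|_j\le Cs^{2r}\|F\|_{C^{2r}}\times
\begin{cases}e^{2\lambda},&j>101,\\ e^{153\lambda},&j=101.\end{cases}
$$
It also gives $\|[(b')^\dn]\|_\cX+\|[(b^\dn)^\vee]\|_\cX\le Cs^{2r}e^{2\lambda}$. Hence the last term of (\ref{defPhi}) has norm at most $Cs^{3r}e^{2\lambda}$, and its Lipschitz constant in $(c,c',g,g')$ obeys the same bound. The second part of (\ref{defH}) contributes at most $Cs^{3r}e^{-47\lambda}$ to this norm.

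For large $s$, therefore, $(\Phi,\Phi')$ has Lipschitz constant at most $e^{-43\lambda}$, and its value at $0$ has norm at most $e^{3\lambda}$. It has a unique fixed point in the ball, at distance at most $e^{-39\lambda}$ from that value. With $u=\sum_{m\ge1}(b')^{*m}\ge0$, the fixed point satisfies
\begin{equation}\label{shape}
L=[u^\dn]-[(b^\dn)^\vee]+D,\qquad\|D\|_\cX\le2e^{-39\lambda}.
\end{equation}
If $n=N$, then $L=L'$ by symmetry and uniqueness. If $n\ne N$, the map is continuous in $\beta$ by Lemma \ref{lem4}, and hence so is the fixed point.

\step{Step 5. Positivity and tails.}
Fix $x\in\R^d$, and for $y\ge0$ put
$$
\Psi(y)=(1+\kappa(y))\,\gamma_{v(y)}(x)\,e^{-sy},\qquad\Psi_*=\max_{y\ge0}\Psi(y)=\Psi(y_*).
$$
The function $\ell=\partial_y\log v$ takes values in $[1,3/2]$. It satisfies $\partial_y\ell=\ell-\ell^2$ and $\partial_y\kappa=-\ell\kappa$. Hence
\begin{equation}\label{logPsi}
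\partial_y\log\Psi=\ell\Big(\frac{\kappa^2}{1+\kappa}-\frac d2\Big)-s,\qquad\partial_y^2\log\Psi\ge-3\kappa.
\end{equation}
The first derivative is at least $1$ where $\kappa\ge2s$, and at most $-1$ where $\kappa\le s/2$. The interval between these two regions has length at most $\log4$. Consequently
\begin{equation}\label{sumPsi}
\sum_{i\ge0}\Psi(ih)\le C\Psi_*,\qquad\kappa(y_*)\le2s,\qquad\kappa(y_*)\ge s/2\ \mbox{ if }y_*>0.
\end{equation}
Lemma \ref{lem5} and (\ref{sumPsi}) show that, for every sequence $(V_j)\in\cX$,
\begin{equation}\label{upper}
\sum_j|f_{JV_j}(x)|\le Ce^{2\lambda}\|(V_j)\|_\cX\,\Psi_*.
\end{equation}
That lemma also shows that the series (\ref{deff}) converges uniformly, so $f$ is continuous.

The function $(b^\dn)^\vee$ belongs to $\cB_0$, with norm at most $e^{-99\lambda}$ by Lemma \ref{lem2}. Apply Lemma \ref{lem5} to it with $j=0$, apply (\ref{upper}) to $D$, and apply Lemma \ref{lem1}(iv) to the components of $[u^\dn]$. Then (\ref{shape}) gives
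\begin{equation}\label{lower}
f(x)\ge\gamma_1(x)+\frac1n\int_0^\infty k_y(x)e^{-sy}u(y)\,dy-Ce^{-37\lambda}\Psi_*.
\end{equation}
Here $k_y\ge0$, and $k_y(x)\ge C^{-1}\gamma_{v(y)}(x)$ whenever $y\ge100h$ and $\kappa(y)\ge1$.

If $y_*=0$, then $\gamma_1(x)\ge\Psi_*/(1+2s)$. If $y_*>0$, consider $I=[y_*,y_*+101h]$. On $I$ we have $1\le\kappa\le2s$, and (\ref{logPsi}) gives
$$
\Psi\ge\Psi_*e^{-3s(101h)^2}\ge e^{-\lambda}\Psi_*.
$$
A random walk from $0$ with step density $b'$ must visit $I$, so $\int_Iu\ge1$. Also $u=0$ below $100h$. In both cases the first two terms of (\ref{lower}) add up to at least $(Cs)^{-1}e^{-\lambda}\Psi_*$. For large $s$ we conclude that
$$
(Cs)^{-1}e^{-\lambda}\Psi_*\le f(x)\le Ce^{6\lambda}\Psi_*\qquad\mbox{for all }x\in\R^d.
$$
In particular $f>0$. If $|x|^2>4s$, then $y_*>0$, and by (\ref{sumPsi}) both $v(y_*)$ and $e^{y_*}$ are comparable to $|x|^2/s$. Thus, for fixed $s$, both $\Psi_*$ and $f(x)$ lie between two positive multiples of $(1+|x|)^{-2s-d}$.

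\step{Step 6. The law of the ratio.}
By (\ref{upper}), the series (\ref{deff}) converges absolutely in $L^1((1+|x|^2)dx)$. We may therefore expand $\prod f(x_i)$ and apply (\ref{mellin}) term by term. For $|\Re z|\le1$ put
$$
A(z)=1-\int e^{zy}G(y)\,dy.
$$
Since $\int e^y|G|\le Ce^{-100\lambda}$, the series in (\ref{target}) and (\ref{solved}) converge in $L^1((1+e^y)dy)$. Hence
$$
\int Q^z\prod_{i=1}^nf(x_i)\,dx_i=\rE(\chi^2_{2a})^z\,\frac{A(-z)}{A'(z)},\qquad0\le\Re z\le1.
$$
Divide $f$ and $f'$ by their integrals. For samples from the resulting probability densities,
\begin{equation}\label{final}
\rE Q^z=\rE(\chi^2_{2a})^z\,\frac{A(-z)A'(0)}{A'(z)A(0)},\qquad
\rE(Q')^z=\rE(\chi^2_{2a'})^z\,\frac{A'(-z)A(0)}{A(z)A'(0)}.
\end{equation}
Take $z=i\tau$ in the first formula and $z=-i\tau$ in the second, and multiply. All factors $A$ and $A'$ cancel. So $\log(Q/Q')$ has the same characteristic function as $\log(\chi^2_{2a}/\chi^2_{2a'})$, with independent numerator and denominator. This proves (ii).

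\step{Step 7. Equality of the variances.}
If $n=N$, then $f=f'$, which is (iii). Let $n\ne N$, and let $\sigma^2$ and $(\sigma')^2$ be the second moments of $f$ and $f'$. Since $\rE Q=(n-1)\sigma^2$, formula (\ref{final}) at $z=1$ gives
$$
\frac{\sigma^2}{(\sigma')^2}=\frac\Delta{\Delta'},\qquad\mbox{where }\Delta=\frac{A(1)A(-1)}{A(0)^2}.
$$
By Step 4, $G=cb^\dn+O(e^{-194\lambda})$ in $L^1$, and $c\to1$ as $s\to\infty$. Therefore
$$
\log\Delta=-(1+o(1))\int(2\cosh y-2)\,e^{-sy}b(y)\,dy,
$$
the integral being at least $C^{-1}e^{-101\lambda}$. The same formula holds for $\Delta'$ with $b'$. By the order of the supports of $b_-,b,b_+$, for large $s$ we have $\Delta'<\Delta$ at $\beta=0$ and $\Delta'>\Delta$ at $\beta=1$. By continuity, some $\beta$ gives $\sigma=\sigma'$.

In all cases a common change of scale now makes both second moments equal to $1$, and it leaves $S_x/S_y$ unchanged. With Step 5, this gives (i) and completes the proof. \eprf

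\section{Technical Lemmas}\label{sec4}

We keep the notation of Section \ref{sec3}. In particular $n,N\ge3$.

\begin{lem}\label{lem1}
There is a linear map $J$ on generalized functions such that $\cW(JV,\delta,\ldots,\delta)=V$ and the following hold.

(i) If $V$ is supported in an interval $[-w_-,w_+]$ containing $0$, then $JV$ is supported in $[-w_-/\theta,w_+/\theta]$.

(ii) For $j\ge0$, $\sup|\widehat{JV}|\le\|V\|_j$ and $\|\cW(JV_1,\ldots,JV_m,\delta,\ldots,\delta)\|_j\le C\prod_i\|V_i\|_j$.

(iii) If $m\ge2$ and $V_i\in\cB_{j_i}$ with $j_1\ge j_2\ge\cdots\ge j_m$, then $\cW(JV_1,\ldots,JV_m,\delta,\ldots,\delta)$ is supported in $-152h\le y\le(j_1+j_2/2)h$.

(iv) If $g(y)$ is continuous with compact support in $(0,\infty)$, then $f_{Jg}(x)=\int k_y(x)g(y)dy$, where
$$
k_y(x)\ge C^{-1}\big\{(1-1/v(y))\,\kappa(y)\big\}^{a-d/2}\,\gamma_{v(y)}(x).
$$
\end{lem}

\proof For $\omega\in\R^d$ we have $|\Pi(\omega,0,\ldots,0)|^2=\theta|\omega|^2$. Hence $|e_1|^2=\theta B$ with $B\sim{\rm Beta}(d/2,a-d/2)$. In terms of rising factorials, $\rE B^k=(d/2)_k/(a)_k$. Let $B_1\sim{\rm Beta}(a,n+d/2-a)$, and let $P$ be the polynomial $P(k)=(k+d/2)_n/(d/2)_n$. Then $P(k)\,\rE B_1^k=(a)_k/(d/2)_k$. Define
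$$
\langle JV,\phi\rangle=\big\langle V,\ P(w\partial_w)\,\rE\phi(wB_1/\theta)\big\rangle.
$$
This gives (i). Moreover $\cW(JV,\delta,\ldots,\delta)$ and $V$ have compact supports and the same moments, so they are equal.

(ii) Assume $\|V\|_j<\infty$. Let $\nu$ be the orthogonally invariant complex measure on $\R^d$ whose image under $\omega\mapsto\sqrt\theta|\omega|$ equals the image of $\rho_V$ under $\omega\mapsto|\omega|$. Write its Fourier transform as $\phi(|t|^2)$. Carry $\nu$ to $\cE$ by $\omega\mapsto\Pi(\omega,0,\ldots,0)$ and average over the orthogonal group of $\cE$. The result is $\rho_V$. Therefore
$$
\rE\phi(\tau\theta B)=\hat V(\tau)=\rE\widehat{JV}(\tau\theta B),\qquad\tau\ge0.
$$
Abel's integral equation has at most one continuous solution, so $\phi=\widehat{JV}$ on $[0,\infty)$. As $JV$ is real, the first bound follows.

The Fourier transform of $\cW(JV_1,\ldots,JV_m,\delta,\ldots,\delta)$ at $\tau$ is $\rE\prod_{i\le m}\widehat{JV_i}(\tau|e_i|^2)$. So the corresponding measure on $\cE$ is the orthogonal average of the image of $\nu_1\otimes\cdots\otimes\nu_m$ under $\Pi(\omega_1,\ldots,\omega_m,0,\ldots,0)$. The second bound follows from
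$$
1+e^{-jh}|\Pi(\omega_1,\ldots,\omega_m,0,\ldots,0)|^2\le\theta^{-m}\prod_{i\le m}(1+e^{-jh}\theta|\omega_i|^2).
$$

(iii) Put $w_i=e^{j_ih}-1$. By (i), on the support of $JV_i$ we have $-151.5h\le\xi_i\le w_i/\theta$. Since $\sum|e_i|^2=1$ and $|e_1|^2\le\theta$,
$$
-151.5h\le\sum\xi_i|e_i|^2\le w_1+\frac{1-\theta}\theta\,w_2\le w_1+\frac{w_2}2.
$$
It remains to note that $\log(1-151.5h)>-152h$ and
$$
1+w_1+\frac{w_2}2\le(1+w_1)\Big(1+\frac{w_2}{2(1+w_2)}\Big)\le(1+w_1)(1+w_2)^{1/2}.
$$

(iv) Let $V$ be the unit mass at $w=e^y-1>0$. Put $k_y=f_{JV}$ and $v=v(y)$. The Fourier transform of $k_y$ is
$$
e^{-|t|^2/2}\sum_{k\ge0}\frac{(a)_k}{(d/2)_k\,k!}\Big(-\frac{(v-1)|t|^2}2\Big)^k.
$$
Hence $k_y$ is the density of $Z+\sqrt{v-1}\,T$, where $Z\sim\gamma_1$ and $T$ is independent with density proportional to $|t|^{2a-d}\gamma_1(t)$. Completing the square shows that $k_y(x)$ is a constant multiple of $\gamma_v(x)\,\rE|T_1|^{2a-d}$, where $T_1$ is normal with mean $\sqrt{v-1}\,x/v$. Since $2a-d\ge1$, Jensen's inequality gives the bound. \eprf

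\begin{lem}\label{lem2}
If $j\ge0$ and $g\in C^{2r}$ is supported in $[jh-1,jh]$, then $\|g\|_j\le C\|g\|_{C^{2r}}$.
\end{lem}

\proof Let $V$ be the image of $g(y)dy$ under $y\mapsto e^{-jh}(e^y-1)$. Then $\|g\|_j=\|V\|_0$. The measure $V$ has a density supported in $[-1,1]$, whose derivatives up to order $2r$ are bounded by $C\|g\|_{C^{2r}}$. Thus $\hat V$ and its first $2K$ derivatives are bounded by $C(1+|\tau|)^{-2r}\|g\|_{C^{2r}}$. The derivatives of $t\mapsto\hat V(|t|^2)$ up to order $2K$ are then bounded by $C(1+|t|)^{4-2K}\|g\|_{C^{2r}}$. This is square integrable on $\cE$, because $2K-4>a$. By Plancherel's theorem, $\rho_V$ has a density whose product with $(1+|\omega|^2)^K$ has $L^2$ norm at most $C\|g\|_{C^{2r}}$. As $(1+|\omega|^2)^{-a}\in L^2(\cE)$, the Cauchy--Schwarz inequality finishes the proof. \eprf

The next lemma allows us to cut off and to reflect without losing derivatives.

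\begin{lem}\label{lem3}
Let $V$ be a generalized function supported in $w>-1$. Then, uniformly in $j\ge0$,
$$
\|\chi V\|_j\le C\|V\|_j,\qquad\|\chi V\|_{C^r}+\|(\chi V)^\vee\|_0'\le C\|V\|_0.
$$
\end{lem}

\proof Assume $\|V\|_0<\infty$. For a fixed real $\phi\in C_c^\infty((-1,0))$ put
$$
F_\phi(q)=\big\langle V,\phi(w)e^{-iq/(4w)}\big\rangle,\qquad q\in\R.
$$
We first show that, for every $m$,
\begin{equation}\label{kernel}
|F_\phi(q)|\le C_{m,\phi}\,(1+|q|)^{1-a}\int_\cE\sum_\pm\big(1+\big|q\pm|\omega|^2\big|\big)^{-m}\,|\rho_V|(d\omega).
\end{equation}

The function $\Lambda(\zeta)=\int e^{i\zeta|\omega|^2}\rho_V(d\omega)$ is bounded and continuous on $\Im\zeta\ge0$. For $\Im\zeta>0$, Parseval's formula and a Gaussian integral give $\Lambda(\zeta)=\langle V,(1-4\zeta w)^{-a}\rangle$. For real $\zeta<0$ this kernel is real and smooth on a neighbourhood of $w\ge0$. For $w<0$ put $\eta=1/(4w)$; the boundary value of the kernel is then $|\eta|^a(\zeta-\eta+i0)^{-a}$.

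For real $\varsigma$ let $I^\varsigma$ denote convolution with $x_+^{\varsigma-1}/\Gamma(\varsigma)$, so that $I^\varsigma I^{-\varsigma}$ is the identity on smooth functions vanishing near $-\infty$. We have
$$
\Im(x+i0)^{-a}=-\frac\pi{\Gamma(a)}\,\frac{x_-^{-a}}{\Gamma(1-a)},
$$
with the usual interpretation as a derivative of $\delta$ when $a$ is an integer. Hence, for every $\psi\in C_c^\infty((-\infty,0))$,
\begin{equation}\label{jump}
\int\psi(\zeta)\,\Im\Lambda(\zeta)\,d\zeta=-\frac\pi{\Gamma(a)}\big\langle V,\ {\bf 1}_{\{w<0\}}|\eta|^a(I^{1-a}\psi)(\eta)\big\rangle.
\end{equation}
The test function on the right is smooth, since it vanishes near $w=0$.

Let $\phi_1(\eta)=|\eta|^{-a}\phi(1/4\eta)$, which has compact support in $(-\infty,-1/4)$. Let $\chi_1$ be smooth, equal to $1$ on $(-\infty,-1/4]$ and to $0$ on $[-1/8,\infty)$. Choose
$$
\psi=\chi_1\cdot I^{a-1}\big(\phi_1(\eta)e^{-iq\eta}\big).
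$$
The value of $I^{1-a}\psi$ at $\eta$ depends only on $\psi$ near $(-\infty,\eta]$. It therefore equals $\phi_1(\eta)e^{-iq\eta}$ for $\eta<-1/4$, that is, for $-1<w<0$. So the right side of (\ref{jump}) is $-\pi F_\phi(q)/\Gamma(a)$.

Next,
$$
e^{iq\eta}\psi(\eta)=\chi_1(\eta)\Big\langle\frac{x_+^{a-2}}{\Gamma(a-1)},\ \phi_1(\eta-x)e^{iqx}\Big\rangle.
$$
This function is supported in a fixed compact set. It is $O((1+|q|)^{1-a})$, as is each of its $\eta$-derivatives, by the standard decay of a Fourier integral with an algebraic end point. Integration by parts yields
$$
\Big|\int\psi(\zeta)e^{iq_1\zeta}d\zeta\Big|\le C_{m,\phi}\,(1+|q|)^{1-a}(1+|q-q_1|)^{-m},\qquad q_1\in\R.
$$
Inserting the definition of $\Lambda$ in (\ref{jump}) proves (\ref{kernel}).

For $0<\varepsilon\le1$ we have $1+\varepsilon|q|\le(1+\varepsilon|q_1|)(1+|q-q_1|)$. So (\ref{kernel}) with $m=K+2$ gives, uniformly in $j$,
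\begin{equation}\label{weighted}
\int_\R(1+e^{-jh}|q|)^{K-a}(1+|q|)^{a-1}|F_\phi(q)|\,dq\le C_\phi\|V\|_j.
\end{equation}
The three assertions now follow. By Fresnel's integral, if a generalized function $V_1$ is supported in $w<0$, or in $w>0$, then the inverse Fourier transform of $\hat V_1(|t|^2)$ is a function of modulus
$$
(4\pi)^{-a}\,\big|\big\langle V_1,|w|^{-a}e^{-i|\omega|^2/(4w)}\big\rangle\big|.
$$
In the variable $q=|\omega|^2$, Lebesgue measure on $\cE$ becomes a multiple of $q^{a-1}dq$. Thus (\ref{weighted}) with $\phi=\chi|w|^{-a}$ bounds $\|\chi V\|_j$.

Reflection in $y$ sends $w$ to $w^\vee=-w/(1+w)$, and $1/w^\vee=-1/w-1$. Fresnel's integral in dimension $2a'$ therefore gives, with $\phi=\chi\,(1+w)^{a'}|w|^{-a'}$,
$$
\|(\chi V)^\vee\|_0'=C\int_0^\infty(1+q)^{K-a'}q^{a'-1}|F_\phi(-q)|\,dq.
$$
This is bounded by (\ref{weighted}) with $j=0$. Finally, $F_\chi$ is the Fourier transform of $\chi V$ in the coordinate $\eta$. By (\ref{weighted}), $\chi V$ has a $C^{K-1}$ density in $\eta$, and hence in $y$, with norm at most $C\|V\|_0$. \eprf

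\begin{lem}\label{lem4}
There is an $\varepsilon>0$ with the following property. Let $b_0$ be $b$ or a convex combination of $b_-$ and $b_+$. Let $g_1,g_2$ be supported in $[100h,152h]$, with $\int g_i=1$ and $\|g_i-b_0\|_{L^1}\le\varepsilon$. Then, for every interval $I$ of length $1$,
$$
|U_{g_1}|(I)\le C,\qquad|U_{g_1}-U_{g_2}|(I)\le C\|g_1-g_2\|_{L^1}.
$$
\end{lem}

\proof By compactness it is enough to treat one $b_0$. Write $U_{b_0}=\delta+u_0$, and let $m_0$ be the mean of $b_0$. The renewal density $u_0$ is bounded, and $u_0-m_0^{-1}{\bf 1}_{[0,\infty)}$ is integrable (Stone (1966)). For our smooth, compactly supported $b_0$ this also follows by shifting the contour in the Laplace inversion formula: in some half plane extending beyond the imaginary axis, the transform of $b_0$ equals $1$ only at the origin, where its derivative is not zero.

If $F$ is supported in $[0,1]$ and $\int F=0$, then ${\bf 1}_{[0,\infty)}*F$ is supported in $[0,1]$. Hence $\|U_{b_0}*F\|_{L^1}\le C\|F\|_{L^1}$. In the convolution algebra of locally finite measures on $[0,\infty)$, $U_g$ is the inverse of
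$$
\delta-g=(\delta-b_0)*\{\delta-U_{b_0}*(g-b_0)\}.
$$
For small $\varepsilon$ it follows that
$$
U_{g_i}=U_{b_0}*\sum_{m\ge0}\{U_{b_0}*(g_i-b_0)\}^{*m}.
$$
The series converges geometrically in total variation and is Lipschitz in $g_i$. Since $\sup_IU_{b_0}(I)<\infty$, both bounds follow. \eprf

\begin{lem}\label{lem5}
If $j\ge0$ and $V\in\cB_j$, then for all $x\in\R^d$,
$$
|f_{JV}(x)|\le C\|V\|_j\sum_{i=0}^{j+2}(1+\kappa(ih))\,\gamma_{v(ih)}(x)=C\|V\|_j\sum_{i=0}^{j+2}e^{\lambda i}\,\Psi(ih).
$$
\end{lem}

\proof Use the variable $v=1+\xi$, and put $v_i=v(ih)$. By Lemma \ref{lem1}, $JV$ is supported in $1/2\le v\le v_j$, and its Fourier transform is bounded by $\|V\|_j$. Let $y(v)=\log(1+\theta(v-1))$. For $i\ge1$ put
$$
\phi_i(v)=\vartheta(y(v)-ih)-\vartheta(y(v)-(i-1)h).
$$
Let $\phi_0$ be $\vartheta(y(v))$, cut off smoothly between $1/4$ and $1/3$ so as to vanish for $v\le1/4$. Then $\sum_{i=0}^{j+2}\phi_i=1$ near the support of $JV$.

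The function $F_i(v)=\phi_i(v)\gamma_v(x)$ is supported in $[v_i/4,v_i]$. Since $(1+\kappa)e^{-\kappa}$ decreases in $\kappa$,
$$
|F_i|+v_i|\partial_vF_i|\le C(1+\kappa(ih))\,\gamma_{v_i}(x).
$$
The $L^1$ norm of the Fourier transform of $F_i$ is at most $C\|F_i\|_{L^2}^{1/2}\|\partial_vF_i\|_{L^2}^{1/2}$, so it obeys the same bound. Apply Parseval's formula to each $\langle JV,F_i\rangle$ and sum over $i$. \eprf

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\it Ann. Probab.} {\bf 32}, 553--605.
\item Bondesson, L. (1977). The sample variance, properly normalized, is $\chi^2$-distributed for the normal law only. {\it Sankhy\=a A} {\bf 39}, 303--304.
\item Box, G. E. P. (1953). Non-normality and tests on variances. {\it Biometrika} {\bf 40}, 318--335.
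\item Ejsmont, W. and Lehner, F. (2017). Sample variance in free probability. {\it J. Funct. Anal.} {\bf 273}, 2488--2520.
\item Gao, X. (2016). On Beurling's uncertainty principle. {\it Bull. London Math. Soc.} {\bf 48}, 341--348.
\item Golikova, N. N. and Kruglov, V. M. (2015). A characterisation of the Gaussian distribution through the sample variance. {\it Sankhy\=a A} {\bf 77}, 330--336.
\item Hedenmalm, H. (2012). Heisenberg's uncertainty principle in the sense of Beurling. {\it J. Anal. Math.} {\bf 118}, 691--702.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley, New York.
\item Kotlarski, I. (1962). On pairs of independent random variables whose quotients follow some known distribution. {\it Colloq. Math.} {\bf 9}, 151--162.
\item Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. {\it Proc. Nat. Acad. Sci. USA} {\bf 44}, 222--223.
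\item Mauldon, J. G. (1956). Characterizing properties of statistical distributions. {\it Quart. J. Math.} {\bf 7}, 155--160.
\item Ruben, H. (1974). A new characterization of the normal distribution through the sample variance. {\it Sankhy\=a A} {\bf 36}, 379--388.
\item Ruben, H. (1975). A further characterization of normality through the sample variance. {\it Sankhy\=a A} {\bf 37}, 72--81.
\item Stone, C. (1966). On absolutely continuous components and renewal theory. {\it Ann. Math. Statist.} {\bf 37}, 271--275.
\item Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 48}, 444--476.
\item Zheng, S. and Bai, Z. D. (2013). A note on central limit theorems for linear spectral statistics of large dimensional $F$-matrix. arXiv:1305.0339.
\item Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. {\it Ann. Statist.} {\bf 43}, 546--591.
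\end{description}}

\end{document}
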